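\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\cA{{\cal A}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\def\cV{{\cal V}}
\def\cH{{\cal H}}
\def\hat{\widehat}
\newcommand{\K}{\kappa}
\newcommand{\ve}{\varepsilon}

\title{Random Partitioning and the Minimax Probability\\ of Sure Screening with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $p$ predictors of a regression do not fit in memory, a screening method has to read them repeatedly, often after partitioning them at random. We find the limit of the best worst-case probability of retaining all $\K$ active predictors, for every reading order that does not depend on the data. Regard the order as a word over $p$ letters. Then the minimax probability is, up to $o(1)$, the fraction of $\K$-letter words that are subsequences of it. This holds for Gaussian linear models under a smallest-eigenvalue condition and a signal-strength condition, with $\K$ fixed, a bounded number of passes, and memory for $m$ predictors, where $n\log^4p\ll m\ll p^{1/\K}/\log p$ and $n$ is the sample size. A single thresholding algorithm attains the value, and unlimited computation does not improve it. It follows that partitioning once and cycling through the subsets is optimal. After $R$ passes its success probability is the probability that a sum of $\K$ independent uniform variables on $(0,1)$ is at most $R$. For this order we extend the result to growing $\K$ and to $\K^8n\log^4p\ll m\ll p/(\K^6\log p)$, which gives a sharp transition at $\K/2$ passes.
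\end{abstract}

\section{Introduction}
Variable screening is a common first step when a regression has far more predictors than observations. Consider $n$ IID observations from the linear model
\begin{equation}\label{eq:model}
y=\sum_{j=1}^p\beta_jx_j+\ve,
\end{equation}
whose active set $\cA=\{j:\beta_j\ne0\}$ has $\K$ elements. The aim of sure screening is to output a small set $\hat\cA$ that contains $\cA$.

Fan and Lv~\cite{fan} rank the predictors by their correlations with the response. An active predictor can be uncorrelated with the response, so they also propose to repeat the ranking with residuals. Wang~\cite{wang} and Zhang, Jiang and Lan~\cite{zjl} prove sure screening for such iterative methods, after a number of iterations that depends on eigenvalues and on signal strength. Every iteration reads all $p$ predictors.

For very large $p$, Cheng, Huang and Huang~\cite{chh} partition the predictors at random into subsets of size at most $n^{2-\delta}$. They cycle through the subsets, threshold the correlations with the current residual, and repeat the process with new partitions. Their theorems concern one marginal screening step, and the random partitioning is supported by numerical studies. Their proposal raises three questions. How many passes does sure screening need when only a small part of the predictors can be held? Is it useful to draw new partitions? Could another reading order, or another use of the memory, do better?

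We answer these questions in the minimax sense, for Gaussian models in which the smallest eigenvalue and the smallest active coefficient are not too small.
\begin{enumerate}
\item We give a formula for the minimax probability of sure screening (Theorem~\ref{thm:main}). For fixed $\K$, a bounded number of passes and a stated range of memory, it is asymptotically the density of $\K$-letter subsequences in the reading order. The order can be any one that is independent of the data.
\item We give an algorithm that attains the formula (Theorem~\ref{thm:alg}). Its basic guarantee is a finite-sample inequality that holds for every data set.
\item We show that no procedure with the same memory does better (Theorems~\ref{thm:all} and~\ref{thm:cyc}), even when the correlation matrix is arbitrarily close to the identity.
\item We compare partitioning schemes. A single random partition is optimal. If $p\to\infty$ and then $\K\to\infty$, it needs about $\K/2$ passes. A new partition in every pass needs about $\K/(e-1)$ passes, and sampling with replacement needs about $\K$.
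\end{enumerate}

Other methods for partitioned predictors are studied in~\cite{deco,ht}, and~\cite{clz} gives lower bounds on the number of rounds for restricted classes of optimization algorithms. The closest work is on data streams. Assadi, Karpov and Zhang~\cite{akz} adapt Clarkson's algorithm~\cite{clarkson} to linear programs and related problems whose solution is determined by $\K$ of $p$ constraints. For an arbitrary order they use $O(\K r)$ passes and memory proportional to $p^{1/r}$, up to logarithms and powers of the dimension. With memory polylogarithmic in $p$, this number of passes grows with $p$. Lower bounds for streams in one random order are developed in~\cite{ccm}, and one-pass exploration of cycles in nearly random order is studied in~\cite{ckkp}. To our knowledge, no earlier result gives the limiting success probability of screening, or matching bounds when the order changes between passes.

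Section~\ref{sec:method} contains the setting, the algorithm and the theorems. Section~\ref{sec:compare} compares partitioning schemes, Section~\ref{sec:conclusion} discusses the scope of the results, and Section~\ref{sec:proof} contains the proofs.

\section{Method}\label{sec:method}
\subsection{Reading schedules and the minimax probability}
Write $[p]=\{1,\dots,p\}$. Let $Y$ and $X_j$ in $\mathbb R^n$ be the observation vectors of $y$ and $x_j$, let $X=(X_1,\dots,X_p)$, and let $\|\cdot\|$ be the Euclidean norm.

A \emph{schedule} is a word $s=(s_1,\dots,s_N)$ with letters in $[p]$. It may be random, but it is independent of the data. It makes $N/p$ \emph{passes}. A \emph{procedure} with schedule $s$ and memory $m$ operates as follows.
\begin{itemize}
\item It has free access to $Y$, to the current time, and to a random seed of any size that is independent of the data. The seed determines $s$ and a permutation $\pi$ of $[p]$. We call $\pi^{-1}(j)$ the letter of predictor $j$.
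\item At time $i$ it reads the pair $(j,X_j)$ with $j=\pi(s_i)$. To the next time it carries only $m$ integers in $\{0,\dots,p\}$ and a list of at most $m$ pairs. Each pair in the list is the one just read or comes from the previous list.
\item After time $N$ it outputs a set $\hat\cA$ of at most $m$ indices.
\end{itemize}
All its choices are arbitrary measurable functions of the available information. In particular, the integers may hold residuals or other summaries to finite precision.

The \emph{cyclic schedule} is $1,2,\dots,p,1,2,\dots$, stopped at time $N$. With a uniform $\pi$, it amounts to partitioning the predictors once at random and cycling through the subsets. The two-stage method of~\cite{chh} also fits this description of a procedure, if the number of iterations per partition is preset and its selected sets fit in memory.

For $\phi\in(0,1)$ and $\omega\in(0,1]$, let $\cM=\cM(\K,\phi,\omega)$ be the class of models~(\ref{eq:model}) such that:
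\begin{itemize}
\item $(x_1,\dots,x_p)\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with smallest eigenvalue at least $\phi$;
\item $\ve\sim N(0,\sigma^2)$ is independent of the predictors, and $\sigma>0$;
\item $|\cA|=\K$ and $|\beta_j|\ge\omega\sigma$ for $j\in\cA$.
\end{itemize}
There is no condition on the largest eigenvalue or on marginal correlations. The \emph{minimax probability of sure screening} is
\[
\cP(s,m)=\sup\ \inf_{\cM}\ P(\cA\subset\hat\cA),
\]
where the supremum is over procedures with schedule $s$ and memory $m$.

Let $I_1,\dots,I_\K$ be independent uniform letters, independent of $s$. Define
\[
c_\K(s)=P\left(s_{\tau_1}=I_1,\dots,s_{\tau_\K}=I_\K\ \text{ for some }\tau_1<\dots<\tau_\K\right).
\]
For nonrandom $s$, this is the fraction of the $p^\K$ words of length $\K$ that are subsequences of $s$. Also let
\[
F_\K(R)=P(U_1+\dots+U_\K\le R),
\]
where the $U_i$ are independent and uniform on $(0,1)$. In asymptotic statements $p\to\infty$, and the other parameters may depend on $p$ unless they are said to be fixed.

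\begin{thm}\label{thm:main}
Assume that
\begin{equation}\label{eq:n}
\K\log p=o(n\phi^2\omega^2).
\end{equation}
\begin{enumerate}
\item[(a)] Let $\K$ and $R$ be fixed. If $n\log^4p=o(m)$ and $m\log p=o(p^{1/\K})$, then
\[
\cP(s,m)=c_\K(s)+o(1),
\]
uniformly over all schedules of length at most $Rp$.
\item[(b)] Let $\K$ be fixed or growing. If $\K^8n\log^4p=o(m)$ and $\K^6m\log p=o(p)$, then the cyclic schedule of length $N$ satisfies
\[
\cP(s,m)=F_\K(N/p)+o(1),
\]
uniformly in $N$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark}. Take the subset size $m=\lfloor n^{2-\delta}\rfloor$ of~\cite{chh}, with $\delta\in(0,1)$, $\K$, $\phi$ and $\omega$ fixed, and suppose that $\log^4p=o(n^{1-\delta})$. Then (b) applies when $p\ge n^2$, and (a) applies when $p\ge n^{2\K}$.

\subsection{Iterative screening with votes}
Fix a threshold $z>0$. We use the square-root Lasso criterion of Belloni, Chernozhukov and Wang~\cite{bcw},
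\[
Q(b)=\|Y-Xb\|+z\sum_{j=1}^p\|X_j\|\,|b_j|.
\]
The algorithm is built from two functions.
\begin{itemize}
\item {\bf Fit}$(W)$, for $W\subset[p]$, returns a pair $(\hat b,u)$ chosen by a fixed rule from $Y$ and $(X_j)_{j\in W}$. The vector $\hat b$ minimizes $Q$ among vectors supported on $W$ and has at most $n$ nonzero entries. The vector $u\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:kkt}
\|u\|\le1,\qquad u^\top Y=Q(\hat b),\qquad |u^\top X_j|\le z\|X_j\|\ \text{ for }j\in W.
\end{equation}
\item {\bf Vote}$(u)$ is the set $\{j\in[p]:|u^\top X_j|>z\|X_j\|\}$.
\end{itemize}
Such a $\hat b$ exists because, once $X\hat b$ is fixed, minimizing the penalty is a linear program with $n$ equality constraints. The subgradient optimality conditions give $u$. When the residual $Y-X\hat b$ is nonzero, $u$ is this residual scaled to unit length. A predictor then receives a vote when its absolute uncentered correlation with the residual exceeds $z$.

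For an integer $B\in[p]$, cut $s$ from left to right into \emph{windows}, closing a window as soon as it contains $\lceil p/B\rceil$ distinct letters. Let $T$ be the number of complete windows. One incomplete window may remain at the end. If $N\le Rp$, then $T\le RB$. For the cyclic schedule with $B$ dividing $p$, the windows run through the $B$ subsets of a partition.

\medskip
\noindent\rule{\textwidth}{1pt}
{\bf Voting Algorithm.} The inputs are $s$, $m$, $B$ and $z$.
\begin{enumerate}\itemsep=0pt
\item[(1)] Draw a uniform permutation $\pi$ and, independently, IID keys $\xi_1,\dots,\xi_p$ uniform on $(0,1)$. These are part of the seed. Set $W_0=\emptyset$ and $\hat\beta_0=0$.
\item[(2)] For $t=1,\dots,T$:
\begin{enumerate}\itemsep=0pt
\item[(a)] For each predictor $j$ read in window $t$, count its votes,
\[
h_j(t)=\#\{t'<t:\ j\in\text{Vote}(u_{t'})\},
\]
and retain it if $\xi_j\le2^{h_j(t)}/p$.
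\item[(b)] Let $W_t$ be the set of all predictors retained so far, and put $(\hat\beta_t,u_t)=\text{Fit}(W_t)$.
\end{enumerate}
\item[(3)] Output $\hat\beta=\hat\beta_T$ and its support $\hat\cA$. If more than $m$ predictors would have to be retained at some time, stop and output $\hat\beta=0$.
\end{enumerate}
\rule{\textwidth}{1pt}
\medskip

The vectors $u_t$ can be recomputed from the ordered list of retained predictors and the integers $|W_t|$. Hence this is a procedure with memory $m$ whenever $T\le m$. It does not use $\K$, $\phi$, $\omega$ or $\sigma$.

\begin{thm}\label{thm:alg}
Let $p\ge2$, $R\ge1$ and $\K\in[p]$. Suppose that $s$ has length at most $Rp$ and that
\begin{equation}\label{eq:m}
m\ge9R^2B^3\,n\log(2p+1).
\end{equation}
Then, for every data set $(X,Y)$, every $z>0$ and every $b\in\mathbb R^p$ with at most $\K$ nonzero entries,
\[
P\left\{Q(\hat\beta)\le Q(b)\right\}\ge c_\K(s)-\frac{8\K^2\lceil\log_2p\rceil}{B}.
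\]
The probability is over the seed only.
\end{thm}

If $Q$ has a minimizer over $\mathbb R^p$ with at most $\K$ nonzero entries, the theorem bounds the probability of solving the full problem exactly. Taking $b=\beta$ instead gives sure screening.

\begin{cor}\label{cor:screen}
In the setting of Theorem~\ref{thm:alg}, assume~(\ref{eq:n}) and $\K^2\log p=o(B)$, and take $z=4\sqrt{\log p/n}$. Then, with probability at least $c_\K(s)-o(1)$, we have $\cA\subset\hat\cA$ and the $\K$ largest entries of $|\hat\beta|$ are those indexed by $\cA$. The $o(1)$ is uniform over $\cM$ and $s$.
\end{cor}

\noindent{\bf Remark}. Doubling the sampling weight of a violated constraint is Clarkson's idea~\cite{clarkson}, and recomputing the weights from stored solutions is from~\cite{akz}. What we add is to refit many times within a pass, so that the doublings take a negligible part of it, and to use a persistent key for each predictor. The letter of an active predictor then has no influence on the run until that predictor is eligible to be retained. This is what leads to $c_\K(s)$.

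\subsection{Limits for all procedures}
The next two theorems hold for all $n$, all $\phi\in(0,1)$ and all $\omega\in(0,1]$. Thus more observations do not remove the limits.

\begin{thm}\label{thm:all}
Let $\K$ and $R$ be fixed, and let $m\log p=o(p^{1/\K})$. Then $\cP(s,m)\le c_\K(s)+o(1)$, uniformly over schedules of length at most $Rp$.
\end{thm}

\begin{thm}\label{thm:cyc}
Let $\K^6m\log p=o(p)$. Then $\cP(s,m)\le c_\K(s)+o(1)$, uniformly over cyclic schedules of any length.
\end{thm}

In the hard models, the active predictors form a chain that is hidden among many other chains. Each one can be recognized only after the previous one has been found. Chains of this kind are familiar from lower bounds in optimization; see~\cite{clz}. Theorem~\ref{thm:cyc} follows the pointer-chasing method of Nisan and Wigderson~\cite{nw}. That method needs different parts of the schedule to read identical or disjoint sets of predictors, which fails when the partition is redrawn. For Theorem~\ref{thm:all} we instead condition on the reading pattern of every chain. This reduces the problem to the game with overlapping inputs studied by Viola and Wigderson~\cite{vw}. We prove the versions of both arguments that we need.

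\section{Comparison of partitioning schemes}\label{sec:compare}
By Theorem~\ref{thm:main}, schedules can be compared by counting subsequences. The following facts are essentially classical; see Chase~\cite{chase} for the extremal property of cyclic words and Knuth~\cite[Section 5.1.3]{knuth} for runs of permutations.

\begin{prop}\label{prop:words}
\begin{enumerate}
\item[(i)] Every schedule of length at most $N$ has $c_\K(s)\le F_\K(N/p)$. The cyclic schedule of length $N$ has $c_\K(s)\ge F_\K(N/p)-\K/p$.
\item[(ii)] If $s$ consists of $R$ independent uniform permutations of $[p]$, then $c_\K(s)$ is within $\K^2/p$ of $P(G_1+\dots+G_R\ge\K)$. Here the $G_i$ are IID positive integers with $P(G_i\ge g)=1/g!$.
\item[(iii)] If $s$ consists of $N$ independent uniform letters, then $c_\K(s)=P\{{\rm Bin}(N,1/p)\ge\K\}$.
\end{enumerate}
\end{prop}

\begin{cor}\label{cor:compare}
Under the conditions of Theorem~\ref{thm:main}(a), no schedule improves on the cyclic schedule of the same length by more than $o(1)$. Under the conditions of Theorem~\ref{thm:main}(b), if $\K\to\infty$ and $(N/p-\K/2)/\sqrt{\K/12}\to x$, then the cyclic schedule has $\cP(s,m)\to\Phi(x)$, where $\Phi$ is the standard normal CDF.
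\end{cor}

Let $p\to\infty$ as in Theorem~\ref{thm:main}(a), and then let $\K\to\infty$. Since $EU_i=1/2$ and $EG_i=e-1$, the law of large numbers shows that the three schemes reach any fixed success probability in $(0,1)$ after asymptotically $\K/2$, $\K/(e-1)$ and $\K$ passes. Table~\ref{tab} gives the limits for $\K=10$, the number of active predictors in the simulations of~\cite{chh}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
Number of passes & 4 & 5 & 6 & 7\\
\hline
One random order, reused & 0.139 & 0.500 & 0.861 & 0.987\\
New random order in every pass & 0.078 & 0.295 & 0.617 & 0.869\\
Sampling with replacement & 0.008 & 0.032 & 0.084 & 0.170\\
\hline\hline
\end{tabular}
\caption{Limiting minimax probability of sure screening for $\K=10$, computed from Proposition~\ref{prop:words}.}
\label{tab}
\end{center}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}
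Under the conditions of Theorem~\ref{thm:main}(a), the reading order affects the minimax probability only through its density of subsequences. The results support random partitioning, since one partition followed by iterative thresholding is optimal. They also show that, at a given reading cost, further partitions cannot improve the worst case and can make it worse.

These are worst-case statements, and a particular model may need fewer passes. They do not cover procedures that use the data to decide which predictor to read next. For general schedules, we do not know whether the memory bound $p^{1/\K}$ in Theorem~\ref{thm:all} can be raised to nearly $p$, as it can for the cyclic schedule. We have not optimized the powers of $\K$ and $\log p$.

\section{Proofs}\label{sec:proof}
We use two facts repeatedly. A uniform letter occurs in a given window with probability at most $\lceil p/B\rceil/p\le2/B$. Also, replacing $\K$ independent uniform letters by a uniform $\K$-tuple of distinct letters changes any probability by at most $\K^2/p$.

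\subsection{Proof of Theorem~\ref{thm:alg}}
Condition on $s$. If $T=0$, then $c_\K(s)\le2/B$ and there is nothing to prove, so let $T\ge1$. We study the run without the memory limit, and bound the probability of exceeding the limit in Step 4. Write $L=\lceil\log_2p\rceil$ and $V_t=\text{Vote}(u_t)$. By~(\ref{eq:kkt}),
\begin{equation}\label{eq:disjoint}
V_t\cap W_t=\emptyset.
\end{equation}
Fix a set $A$ of size $\K$ that contains the support of $b$.

\medskip\noindent\emph{Step 1: a sufficient condition.} If $V_t\cap A=\emptyset$ for some $t\le T$, then
\[
Q(b)\ge u_t^\top(Y-Xb)+\sum_{j\in A}b_j\,u_t^\top X_j=u_t^\top Y=Q(\hat\beta_t)\ge Q(\hat\beta_T).
\]
The last inequality holds because $W_t\subset W_T$.

\medskip\noindent\emph{Step 2: the calling order.} Say that $j$ is \emph{called} at the first window $t\le T$ with $\xi_j\le2^{h_j(t)}/p$, whether or not it is read in that window. It is retained at its first reading from that window on. List $A$ as $j_1,\dots,j_\K$ in order of calling, with the elements never called placed last and all ties broken by index. Let $I_i$ be the letter of $j_i$. We claim that $(I_1,\dots,I_\K)$ is a uniform tuple of distinct letters.

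Condition on the keys and on the letters of the predictors outside $A$. The remaining $\K$ letters are assigned to $A$ by a uniform bijection. Suppose that $(j_l,I_l)$ has been revealed for $l<i$. Consider the modified run in which the predictors of $A'=A\setminus\{j_1,\dots,j_{i-1}\}$ are never retained. It does not depend on the letters of $A'$, and it agrees with the true run until an element of $A'$ is first called. Therefore $j_i$ is determined by what has been revealed, and $I_i$ is uniform on the remaining letters. So $(I_1,\dots,I_\K)$ is a uniform ordering of the set of letters of $A$. That set is a uniform $\K$-subset of $[p]$, which proves the claim.

\medskip\noindent\emph{Step 3: a subsequence suffices.} Let $\tau_0=0$, and let $\tau_i$ be the first time after $\tau_{i-1}$ at which $s$ has the letter $I_i$. The tuple is a subsequence of $s$ exactly when $\tau_\K$ exists. Let $\nu_i$ be the window containing $\tau_i$, with $\nu_0=0$. Let $E$ be the event that $\tau_\K$ exists, that $I_\K$ does not occur in the incomplete window, and that for each $i$ the letter $I_i$ does not occur in the windows $\nu_{i-1},\dots,\nu_{i-1}+\K L$. Since $\nu_{i-1}$ depends only on $I_1,\dots,I_{i-1}$,
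\begin{equation}\label{eq:E}
P(E)\ge c_\K(s)-\frac{2\{\K(\K L+1)+1\}}{B}-\frac{\K^2}{p}\ge c_\K(s)-\frac{7\K^2L}{B}.
\end{equation}
On $E$ we have $\nu_{i-1}+\K L<\nu_i\le T$ for all $i$.

Suppose that $E$ holds and that $V_t\cap A\ne\emptyset$ for every $t\le T$. We show by induction that $j_1,\dots,j_i\in W_{\nu_i}$. Assume this for $i-1$. By~(\ref{eq:disjoint}), each of the $\K L$ sets $V_t$ with $\nu_{i-1}<t\le\nu_{i-1}+\K L$ contains one of $j_i,\dots,j_\K$. One of these predictors therefore has at least $L$ votes before window $\nu_i$. As $2^L\ge p$, it is called no later than window $\nu_i$, and hence so is $j_i$. Since $j_i$ is read in window $\nu_i$, it belongs to $W_{\nu_i}$.

Taking $i=\K$ gives $A\subset W_{\nu_\K}$, so $V_{\nu_\K}\cap A=\emptyset$, a contradiction. Thus $E$ implies the condition of Step 1.

\medskip\noindent\emph{Step 4: memory.} Let $\cV=\{\text{Vote}(u):u\in\mathbb R^n\}$. A member of $\cV$ is determined by which of $2p$ open half-spaces contain $u$. The standard count for half-spaces in $\mathbb R^n$ gives
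\[
|\cV|\le\sum_{i\le n}\binom{2p}{i}\le e^D,\qquad D=n\log(2p+1).
\]
Put $H=3RBD$. Fix a nonrandom sequence $(V_1',\dots,V_T')\in\cV^T$. Let $h_j'(t)$ be the number of $t'<t$ with $j\in V'_{t'}$, and set
\[
q_j(t)=\min\{1,2^{h_j'(t)}/p\},\qquad \mu_t=\sum_{j\in V_t'}q_j(t).
\]
We define $T+1$ bad events for this sequence.

For $t\le T$, the $t$-th bad event is that $\mu_t\ge BH$ and no $j\in V_t'$ read in window $t$ has $\xi_j\le q_j(t)$. The predictors read in window $t$ form a uniform subset $\Pi_t$ of size $\lceil p/B\rceil$. If $\mu_t\ge BH$, Maclaurin's inequality bounds the probability of this event by
\[
E\prod_{j\in\Pi_t}\left(1-q_j(t)1\{j\in V_t'\}\right)\le(1-\mu_t/p)^{\lceil p/B\rceil}\le e^{-H}.
\]
The last bad event is that $\sum_jq_j(T)\le TBH$ and $Z=\#\{j:\xi_j\le q_j(T)\}\ge3TBH$. Since $E2^Z\le\exp\{\sum_jq_j(T)\}$, its probability is at most $(e/8)^{TBH}\le e^{-H}$.

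The probability that a bad event occurs for some sequence is at most
\[
(T+1)e^{TD-H}\le2RB\,e^{-2RB}\le1/B.
\]
Suppose that none occurs, and consider the realized sequence $(V_1,\dots,V_T)$. By~(\ref{eq:disjoint}), no $j\in V_t$ read in window $t$ has $\xi_j\le q_j(t)$. Hence $\mu_t<BH$ for all $t$. The sum $\sum_jq_j(t)$ starts at 1 and increases by at most $\mu_t$ from $t$ to $t+1$, so $\sum_jq_j(T)\le TBH$. It follows that
\[
|W_T|\le Z<3TBH\le9R^2B^3D\le m.
\]
Together with~(\ref{eq:E}), this proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:screen}}
By Theorem~\ref{thm:alg}, applied conditionally on the data, $Q(\hat\beta)\le Q(\beta)$ with probability at least $c_\K(s)-o(1)$. The rest is the usual argument for the square-root Lasso~\cite{bcw}, which needs only this inequality.

Write $\ve$ for the vector of errors. With probability $1-o(1)$, uniformly over $\cM$, the following bounds hold for all $j\in[p]$ and $v\in\mathbb R^p$:
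\begin{gather}
|\ve^\top X_j|\le\tfrac z2\|\ve\|\,\|X_j\|,\qquad \tfrac12\sqrt n\le\|X_j\|\le2\sqrt n,\qquad\|\ve\|\le2\sigma\sqrt n,\label{eq:good}\\
\|Xv\|\ge\tfrac14\sqrt n\,\|\Sigma^{1/2}v\|-9\sqrt{\log p}\,\|v\|_1.\label{eq:re}
\end{gather}
Indeed, $\ve/\|\ve\|$ is uniform on the sphere and independent of $X$, so the first bound fails with probability at most $2p\,e^{-nz^2/8}=2/p$. The next two are chi-square tail bounds, using $\log p=o(n)$. Theorem 1 of Raskutti, Wainwright and Yu~\cite{rwy} states that, for IID $N(0,\Sigma)$ rows with unit variances, (\ref{eq:re}) holds for all $v$ with probability at least $1-c'e^{-cn}$, where $c,c'>0$ are universal.

Let $\Delta=\hat\beta-\beta$ and $|v|_*=\sum_j\|X_j\||v_j|$. From~(\ref{eq:good}) and $Q(\hat\beta)\le Q(\beta)$,
\[
\|\ve\|-\tfrac z2|\Delta|_*\le\|\ve-X\Delta\|\le\|\ve\|+z|\Delta_\cA|_*-z|\Delta_{\cA^c}|_*.
\]
Hence $|\Delta|_*\le4|\Delta_\cA|_*$ and $\|\Delta\|_1\le16\sqrt\K\|\Delta\|$. Put $\lambda=z|\Delta_\cA|_*\le8\sqrt{\K\log p}\,\|\Delta\|$. Squaring $\|\ve-X\Delta\|\le\|\ve\|+\lambda$ gives
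\[
\|X\Delta\|^2\le2\ve^\top X\Delta+2\lambda\|\ve\|+\lambda^2\le6\lambda\|\ve\|+\lambda^2.
\]
By~(\ref{eq:re}) and~(\ref{eq:n}), $\|X\Delta\|\ge\sqrt{n\phi}\,\|\Delta\|/5$ for large $p$. Therefore
\[
(n\phi/25-64\K\log p)\|\Delta\|^2\le96\sigma\sqrt{n\K\log p}\,\|\Delta\|.
\]
By~(\ref{eq:n}), $\|\Delta\|<\omega\sigma/2$ for large $p$. Both conclusions follow. \qed

\subsection{The hard models}\label{sec:hard}
Take disjoint finite sets of \emph{nodes}, called layers $0,\dots,\K$, and a node $v_0$ in layer 0. Let $f$ be an injective map that sends layer $i-1$ into layer $i$ for each $i\in[\K]$. We call $f(v)$ the \emph{pointer} of $v$, and put $v_i=f(v_{i-1})$. Let $\iota$ be an injection of layers $1,\dots,\K$ into $[p]$.

Let $\theta=(1-\phi)/2$, and let $\ve$, $g_v$ and $g_j'$ be independent standard normal variables. For $v'=f(v)$, define
\[
x_{\iota(v')}=\begin{cases}(g_v-\theta g_{v'})/\sqrt{1+\theta^2},&\text{if $v'$ is not in layer $\K$},\\ g_v,&\text{if $v'$ is in layer $\K$}.\end{cases}
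\]
For all other $j$, put $x_j=g_j'$. Finally, let $y=\theta^{1-\K}g_{v_0}+\ve$. A telescoping sum gives
\[
y=\sqrt{1+\theta^2}\sum_{i=1}^{\K-1}\theta^{i-\K}x_{\iota(v_i)}+x_{\iota(v_\K)}+\ve.
\]
Thus $\cA=\{\iota(v_1),\dots,\iota(v_\K)\}$, and every active coefficient is at least 1. Each predictor is correlated with at most two others, with absolute correlation at most $\theta$. So the eigenvalues of $\Sigma$ lie in $[\phi,2-\phi]$, and the model belongs to $\cM$.

In both proofs below, $f$ is random and $\iota$ is an independent uniform injection. It suffices to bound $P\{\iota(v_\K)\in\hat\cA\}$ under this prior. We fix the seed, and hence $s$ and $\pi$, and average over it at the end. The letters
\[
I_i=\pi^{-1}(\iota(v_i)),\qquad i\in[\K],
\]
form a uniform tuple of distinct letters.

The \emph{background} consists of the seed, $\iota$, and the $n$ observations of $\ve$ and of all $g_v$ and $g_j'$. It is independent of $f$. Given the background, $Y$ is fixed, $X_{\iota(v')}$ depends only on which node, if any, points to $v'$, and all other columns are fixed. In both priors each column then has at most $p$ possible values. Hence the memory has at most
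\begin{equation}\label{eq:states}
(p^2+1)^m(p+1)^m\le(p+1)^{3m}
\end{equation}
possible states.

\subsection{Proof of Theorem~\ref{thm:all}}
Consider the following game, with positive integer parameters $k$, $M$, $C$ and $a$. There are $M$ disjoint complete $a$-ary trees of height $k$. Each internal node independently points to a uniform child, so the pointers lead from each root to one leaf. Players $1,\dots,k$ act in turn and deterministically. Player $i$ sees all earlier messages, and all pointers except those of the nodes at depth $i-1$. Each of the first $k-1$ players broadcasts $CM$ bits. Player $k$ names at most $C$ leaves in each tree. The players win if, in every tree, the leaf reached is among those named.

The next lemma is a list version of the bound of Viola and Wigderson~\cite{vw}, and the proof follows their induction.

\begin{lem}\label{lem:game}
For every $k\ge1$ and $\gamma\in(0,1)$ there is an integer $K(k,\gamma)$ such that, for all $M$ and $C$ and all $a\ge K(k,\gamma)C$, the winning probability is at most $\gamma^M$.
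\end{lem}

\begin{proof}
For $k=1$, the winning probability is at most $(C/a)^M$. Let $k\ge2$ and $a\ge32C/\gamma^2$, and suppose that a strategy wins with probability greater than $\gamma^M$. Put $M'=CM$. Let $\zeta$ denote the pointers of all nodes other than the roots. The first message is a function of $\zeta$.

Keep one $\zeta$, and draw $2C$ independent copies of the vector of root pointers. By Jensen's inequality, the strategy wins on all copies with probability greater than $\gamma^{2M'}$. The copies make $2M'$ draws of nodes at depth 1. Each draw repeats an earlier one with conditional probability at most $2C/a$. So the probability of obtaining fewer than $M'$ distinct nodes is at most
\[
2^{2M'}(2C/a)^{M'}\le(\gamma^2/4)^{M'}.
\]
We can therefore fix the copies so that they contain at least $M'$ distinct nodes and the strategy wins on all of them with probability greater than $(\gamma^2/4)^{M'}$ over $\zeta$.

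The first message has $2^{M'}$ possible values. For one of them, the probability that it is sent and that all copies are won exceeds $(\gamma^2/8)^{M'}$. Choose $M'$ of the distinct nodes, and fix the pointers outside their subtrees so that this bound is preserved.

Players $2,\dots,k$ now play on these $M'$ subtrees, which have height $k-1$. They simulate all $2C$ copies as if the chosen first message had been sent. Each broadcast has $2C\cdot CM=2CM'$ bits. For each subtree, the last player uses the list from a copy whose root pointer leads to it. This is a strategy for the parameters $(k-1,M',2C,a)$ that wins with probability greater than $(\gamma^2/8)^{M'}$. By induction, this is impossible if $a\ge2K(k-1,\gamma^2/8)C$.
\end{proof}

We turn to the theorem. Let $d$ be the largest integer with $\K d^\K\le p$. In Subsection~\ref{sec:hard}, take the layers to be the levels of a complete $d$-ary tree of height $\K$ with root $v_0$. Let the pointers $f(v)$ be independent uniform children. Fix an integer $B$ and $\gamma\in(0,1)$, and put
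\[
C=\lceil3m\log_2(p+1)\rceil,\qquad a=K(\K,\gamma)C.
\]
The assumption on $m$ gives $a/d\to0$.

\medskip\noindent\emph{Step 1: types.} Cut $s$ into windows with parameter $B$, this time including the incomplete window. The \emph{type} of a non-root node $v$ is the set of windows in which $\iota(v)$ is read. There are at most $\Lambda=2^{RB+1}$ types.

For a sequence of types $(S_1,\dots,S_\K)$, put $\nu_0=1$ and $\nu_i=\min\{t\in S_i:t\ge\nu_{i-1}\}$, with $\min\emptyset=\infty$. Call the sequence \emph{blocked} if $\nu_\K=\infty$. In that case the intervals $[\nu_{i-1},\nu_i)$, some of which may be empty, partition the windows, and the $i$-th interval contains no window of $S_i$.

Suppose that the types of $v_1,\dots,v_\K$ are not blocked. Then either $\nu_1<\dots<\nu_\K<\infty$, so that $(I_1,\dots,I_\K)$ is a subsequence of $s$, or $I_i$ occurs in window $\nu_{i-1}$ for some $i\ge2$. Hence
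\begin{equation}\label{eq:blocked}
P(\text{the types of $v_1,\dots,v_\K$ are not blocked})\le c_\K(s)+2\K/B+\K^2/p.
\end{equation}

\medskip\noindent\emph{Step 2: a subtree with one type at each depth.} Fix the background. Working from the leaves to the root, we give each node a \emph{signature}, which is a sequence of types or the symbol $*$. The signature of a leaf is its type.

Let $v$ be an internal node. For each signature other than $*$, split the children of $v$ with that signature into \emph{groups} of exactly $a$ nodes by a fixed rule, leaving fewer than $a$ of them over. If $f(v)$ lies in a group, let $\Gamma(v)$ be that group, and let the signature of $v$ be its type followed by the signature of $f(v)$. For the root, omit its own type. If $f(v)$ lies in no group, put $\Gamma(v)=\emptyset$ and give $v$ the signature $*$.

The pointer $f(v)$ is independent of the signatures of the children of $v$, and at most $\Lambda^\K a$ children with a signature other than $*$ are left over. Induction on the height gives
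\begin{equation}\label{eq:star}
P(\text{the root has signature }*)\le\K\Lambda^\K a/d.
\end{equation}

Now condition on all the sets $\Gamma(v)$. The sets at the nodes below $v$ determine the signatures of the children of $v$, and hence their groups. So the conditioning event is an intersection of separate conditions on the individual pointers: $f(v)\in\Gamma(v)$ if $\Gamma(v)\ne\emptyset$, and $f(v)$ lies in no group otherwise. The pointers therefore remain independent, and $f(v)$ is uniform on $\Gamma(v)$ whenever this set is nonempty.

Suppose that the root has signature $(S_1,\dots,S_\K)$. This is then the sequence of types of $v_1,\dots,v_\K$. Starting at the root and passing from each node $v$ to all of $\Gamma(v)$, we obtain a complete $a$-ary subtree. Every node of this subtree at depth $i\ge1$ has signature $(S_i,\dots,S_\K)$, and in particular type $S_i$. Condition also on the pointers of the nodes outside the subtree. The only columns that remain random are those of the non-root nodes of the subtree, and each depends only on the pointer of the parent.

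\medskip\noindent\emph{Step 3: reduction to the game.} Suppose in addition that $(S_1,\dots,S_\K)$ is blocked. No node of the subtree at depth $i$ is read in the windows $[\nu_{i-1},\nu_i)$. So the columns read in these windows do not depend on the pointers of the subtree at depth $i-1$.

Player $i$ of the game with $k=\K$ and $M=1$ can therefore run the procedure through these windows. By~(\ref{eq:states}), the memory can be passed on in $C$ bits. The last player names the leaves whose labels lie in $\hat\cA$, and there are at most $m\le C$ of them. By Lemma~\ref{lem:game}, the conditional probability that $\iota(v_\K)\in\hat\cA$ is at most $\gamma$.

Combining this with~(\ref{eq:blocked}) and~(\ref{eq:star}), we obtain
\[
\cP(s,m)\le c_\K(s)+2\K/B+\K^2/p+\K\Lambda^\K a/d+\gamma.
\]
Let $p\to\infty$, and then let $B\to\infty$ and $\gamma\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:cyc}}
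\begin{lem}\label{lem:tv}
Let $f$ consist of independent uniform bijections between finite sets, with disjoint domains. Let $J$ be a set of points in these domains, and let $\Omega$ be an event of positive probability. Let $\rho(v)$ be the total variation distance between the law of $f(v)$ and its conditional law given $\Omega$. Then
\[
\frac1{|J|}\sum_{v\in J}\rho(v)\le\sqrt{\frac{2\log(1/P(\Omega))}{|J|}}.
\]
\end{lem}

\begin{proof}
Choose sets $A_v$ that attain the distances, and let $Z=\sum_{v\in J}1\{f(v)\in A_v\}$, so that $E(Z\mid\Omega)-EZ=\sum_v\rho(v)$. Reveal the values $f(v)$, $v\in J$, one at a time. Exchanging two unused images changes at most two terms of $Z$. Hence each martingale difference lies, conditionally, in an interval of length 2. Hoeffding's lemma gives $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2|J|/2}$. By Jensen's inequality,
\[
\lambda\sum_{v\in J}\rho(v)\le\lambda^2|J|/2+\log(1/P(\Omega)),\qquad\lambda>0.
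\]
Optimizing over $\lambda$ proves the lemma.
\end{proof}

We may assume that $N\le\K p$, since otherwise $c_\K(s)=1$. In Subsection~\ref{sec:hard}, let every layer have $d=\lfloor p/\K\rfloor\ge p/(2\K)$ nodes, and let $f$ consist of independent uniform bijections between consecutive layers.

Fix $\eta\in(0,1)$ and put $B=\lceil\K/\eta\rceil$. Cut $[p]$ into $B$ intervals, called \emph{blocks}, each with between $p/(2B)$ and $2p/B$ letters. The schedule then consists of at most $\K B$ \emph{turns}. Each turn reads one block, and only the last can be incomplete. The block of a node $v$ is the block containing the letter of $\iota(v)$.

The number of nodes of a given layer $i\ge1$ in a given block is hypergeometric. Its mean is at least $d/(2B)$ and its variance is at most its mean. By Chebyshev's inequality, all these numbers are at least $d/(4B)$, except with probability at most $8\K B^2/d$. Call $\iota$ \emph{balanced} in that case.

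Let $o_i$ be the block of $v_i$. Put $t_0=0$, and let $t_i$ be the first turn of block $o_i$ after turn $t_{i-1}$, or $\infty$ if there is none. Let $E_i$ be the event that $o_l\ne o_{l-1}$ for $2\le l\le i$. If $t_\K<\infty$, then either $(I_1,\dots,I_\K)$ is a subsequence of $s$ or $I_\K$ lies in the block of the last turn. Therefore
\begin{equation}\label{eq:natural}
P(t_\K<\infty\ \text{ or }\ E_\K\text{ fails})\le c_\K(s)+2\K/B+\K^2/p.
\end{equation}

\medskip\noindent\emph{Step 1: independent players.} Condition on a background with balanced $\iota$, and on the block of $f(v)$ for every $v$. Let $J(v)$ be the set of nodes in the layer and block of $f(v)$, so $|J(v)|\ge d/(4B)$. The map $f$ now splits into independent uniform bijections, one onto the nodes of each layer in each block. Give player $o$ the bijections onto the nodes of block $o$. This player can compute the columns of block $o$, and can run the procedure during the turns of that block. After each turn, the player broadcasts the state of the memory.

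The block $o_i$ is determined by $v_{i-1}$. Hence $t_i$ and $E_i$ are determined by $v_1,\dots,v_{i-1}$. Let $\cH_i$ consist of $v_1,\dots,v_{i-1}$ and the messages of all turns before $t_i$. By~(\ref{eq:states}), its entropy is at most
\begin{equation}\label{eq:entropy}
(3m\K B+\K)\log(p+1)\le4m\K B\log(p+1).
\end{equation}
Specifying $\cH_i$ imposes a list of conditions, each on the input of a single player. Indeed, $v_l=f(v_{l-1})$ concerns player $o_l$, and a message, given the earlier ones, concerns its sender. Thus the inputs remain independent given $\cH_i$, and the conditional law of each input depends only on the conditions that concern it.

\medskip\noindent\emph{Step 2: the next pointer is nearly uniform.} Let $\rho_i(v)$ be the total variation distance between the conditional law of $f(v)$ given $\cH_i$ and the uniform law on $J(v)$. Put
\[
\delta_i=E\{1_{E_i}\,\rho_i(v_{i-1})\}.
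\]
Player $o_1$ does not speak before $t_1$, so $\delta_1=0$.

Passing from $\cH_i$ to $\cH_{i+1}$ adds $v_i$ and the messages of the turns $t$ with $t_i\le t<t_{i+1}$. On $E_{i+1}$, none of these concerns player $o_{i+1}$, who holds $f(v_i)$. Hence $\rho_{i+1}(v_i)=\rho_i(v_i)$ on $E_{i+1}$. Given $\cH_i$, the function $\rho_i$ is fixed and takes values in $[0,1]$, and the law of $v_i$ is within $\rho_i(v_{i-1})$ of the uniform law on $J(v_{i-1})$. It follows that
\[
\delta_{i+1}\le E\{1_{E_i}\,\rho_i(v_i)\}\le\delta_i+E\Bigg\{\frac1{|J(v_{i-1})|}\sum_{v\in J(v_{i-1})}\rho_i(v)\Bigg\}.
\]
Apply Lemma~\ref{lem:tv} to each value of $\cH_i$, and then use Jensen's inequality and~(\ref{eq:entropy}). The last term is at most $\{32m\K B^2\log(p+1)/d\}^{1/2}$. Summing over $i$ gives
\[
\delta_\K\le8\K^2B\sqrt{m\log(p+1)/p}.
\]

\medskip\noindent\emph{Step 3: the output.} If $t_\K=\infty$, then $\cH_\K$ contains all messages and determines $\hat\cA$. Hence
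\[
P\{\iota(v_\K)\in\hat\cA,\ E_\K,\ t_\K=\infty\}\le\delta_\K+4Bm/d.
\]
Removing the conditioning and using~(\ref{eq:natural}), we obtain
\[
\cP(s,m)\le c_\K(s)+\frac{2\K}{B}+\frac{\K^2}{p}+\frac{8\K B^2+4Bm}{d}+8\K^2B\sqrt{\frac{m\log(p+1)}{p}}.
\]
The second term is at most $2\eta$. Since $B\le2\K/\eta$ and $\K^6m\log p=o(p)$, the last three terms tend to zero. Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:words}}
Match $I_1,\dots,I_\K$ greedily, at times $\tau_1<\tau_2<\cdots$, as in Step 3 of the proof of Theorem~\ref{thm:alg}.

For (i), condition on $s$ and extend it to an infinite word in which every letter occurs infinitely often. At most $x$ distinct letters occur in $x$ consecutive positions, so
\[
P(\tau_i-\tau_{i-1}\le x\mid I_1,\dots,I_{i-1})\le x/p.
\]
Thus $\tau_\K$ is stochastically at least $p(U_1+\dots+U_\K)$, which gives the upper bound. For the cyclic word, the increments are independent and distributed as $\lceil pU_i\rceil$. So $c_\K(s)\ge F_\K((N-\K)/p)$, and the lower bound follows because $F_\K$ has density at most 1.

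For (ii), use distinct letters. If at least $g$ letters remain unmatched, a new permutation matches the next $g$ of them exactly when it contains them in the right order. This has probability $1/g!$, whatever happened in earlier passes.

For (iii), each position matches the next unmatched letter with conditional probability $1/p$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:compare}}
The upper bounds on $\cP(s,m)$ follow from Theorems~\ref{thm:all} and~\ref{thm:cyc} and Proposition~\ref{prop:words}(i).

For the lower bounds, we may take $R\ge1$ in (a). In (b), take $R=\K$ and ignore all readings after time $\K p$, which does not change $c_\K(s)$. Run the Voting Algorithm with $z=4\sqrt{\log p/n}$ and
\[
B=\left\lfloor\left(\frac{m}{9R^2n\log(2p+1)}\right)^{1/3}\right\rfloor.
\]
Then~(\ref{eq:m}) holds. In both cases the assumptions on $m$ give $\K^2\log p=o(B)$, and $B\le m\le p$ for large $p$. Corollary~\ref{cor:screen} yields $\cP(s,m)\ge c_\K(s)-o(1)$. In (b), Proposition~\ref{prop:words}(i) gives $c_\K(s)=F_\K(N/p)+o(1)$. This proves Theorem~\ref{thm:main}.

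The first statement of Corollary~\ref{cor:compare} follows from part (a) and Proposition~\ref{prop:words}(i). The second follows from part (b) and the central limit theorem. \qed

\end{document}
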